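\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\cH{\mathcal H}
\def\cB{\mathcal B}
\def\cO{\mathcal O}
\def\cD{\mathcal D}
\def\cw{\check w}
\def\e{\epsilon}

\begin{document}
\title{A Critical Batch Fraction for the Selection of Flat and Sharp Minima
in Stochastic Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{keskar} hypothesized that large batches lead stochastic gradient descent
(SGD) to sharp minimizers, and small batches to flat ones. In the diffusion model
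of \citet{dai}, the flatter of two equally deep minima is favored in the long run
at every batch size. We prove that the algorithm itself has a phase transition.
When each batch is a random set of $M$ out of $N$ samples and the learning rate
is small, the selected minimum is determined by the fraction $M/N$. Of two wells
that differ only in sharpness, the sharper is exponentially preferred at
$M/N=1/2$ for every noise distribution, and for $M/N$ between $21.2\%$ and
$78.8\%$ for every symmetric one. Small batches exponentially prefer the flatter
well when the noise is a light-tailed, non-Gaussian scale mixture of Gaussians.
For a general double well under strong symmetric isotropic noise of kurtosis
$\kappa>3$, the preference turns from flat to sharp at
$M/N=\frac12-\frac12\sqrt{\kappa/(3\kappa-6)}$, whatever the landscape and the
dimension.
\end{abstract}

\section{Introduction}

The experiments of \citet{keskar} compare batches of a few hundred samples with
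batches holding a tenth of the training set, and find that the latter end in
sharper minimizers. \citet{dai} looked for a theoretical explanation. They call a
batch large when its size $M$ is a fixed fraction of the sample size $N$, and
they replace SGD with learning rate $\gamma$ by a diffusion whose temperature is
proportional to $\gamma/M$. Their test case is a pair of minima with the same
risk and the same noise but different Hessians. In the diffusion, a larger batch
delays the escape from both minima by the same exponential factor. The long-run
odds depend only on the Hessian determinants, and they favor the flat minimum. A
large batch thus keeps the diffusion wherever it happens to be, but it does not
make it prefer sharp minima.

We show that a large batch does make SGD prefer sharp minima. To climb out of a
well, SGD must repeatedly draw batches that over-represent the samples pushing it
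uphill. A small batch can over-represent a few samples with large gradients by a
large factor, so a short steep wall is cheap when the noise has heavier tails
than a Gaussian. A batch holding a fraction $\alpha$ of the data cannot
over-represent any sample by more than $1/\alpha$, which makes a steep wall
expensive. Neither effect is visible in the covariance of the noise, and both
change the exponent of the escape time.

Our contributions are the following.
\begin{itemize}
\item We prove that large batches prefer the sharper of two otherwise identical
wells by a factor exponential in $M/\gamma$, both in escape times and in the
stationary law. This holds at $\alpha=1/2$ for all noise distributions, when
$6\alpha(1-\alpha)\ge1$ for all symmetric ones, and at every $\alpha\in(0,1)$ for
Gaussian ones. The first two ranges are optimal.
\item We prove that small batches have the opposite exponential preference for
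two broad classes of noise. Two runs with the same ratio $\gamma/M$ can therefore
select opposite minima.
\item For general double wells under strong noise, we identify the measure of
sharpness to which SGD responds. We compute the batch fraction at which the
preference changes, and it depends only on the kurtosis of the noise.
\end{itemize}

\section{Main results}

Let $L_1,L_2,\dots$ be the sample losses and $L$ the risk, all defined on $\R^d$.
We study the iteration
\begin{equation}\label{sgd}
w_{k+1}=w_k-\gamma\,g_{B_k}(w_k),\qquad
g_B(w)=\frac1M\sum_{n\in B}\nabla L_n(w),
\end{equation}
where $B_0,B_1,\dots$ are independent, uniformly chosen $M$-element subsets of
$\{1,\dots,N\}$. Write $\xi(w)=\nabla L_1(w)-\nabla L(w)$ for the noise of one
sample, and put $\eta=M/\gamma$. Unless stated otherwise, limits are taken as
\begin{equation}\label{regime}
N\to\infty,\qquad \gamma\to0,\qquad M/N\to\alpha\in[0,1).
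\end{equation}
The case $\alpha=0$ includes every fixed batch size. Our statements hold for
almost every data sequence, simultaneously for all sequences $(M,\gamma)$
satisfying \eqref{regime}. Probabilities concerning $w_k$ refer to the batches
only. No relation between the rates in \eqref{regime} is needed, so every strict
preference proved below also holds at a fixed small learning rate for all
large $N$.

\paragraph{Main assumptions}
\begin{itemize}
\item[(A.1)] The $L_n$ are independent and identically distributed $C^1$
functions with $\E\sup_K|\nabla L_n|<\infty$ for every compact $K$. Moreover
$\E\nabla L_n=\nabla L$ and $L\in C^2$.
\item[(A.2)] For all $w$ and all $p\ne0$, the variable $p\cdot\xi(w)$ is not
almost surely zero.
\item[(A.3)] $\E\exp(t\sup_K|\nabla L_n|)<\infty$ for every $t$ and every
compact $K$.
\end{itemize}
We assume (A.1) and (A.2) throughout. We assume (A.3) only when $\alpha=0$ or
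when we say so.

\paragraph{KMNST hypothesis}
Following \citet{dai}, we use the initials of its authors to name the hypothesis
of \citet{keskar}. We read it as a statement about selection: on one and the same
problem, SGD should prefer the sharp minimum with large batches and the flat
minimum with small ones.

\subsection{Large deviation barrier for SGD}

For a random variable $X$ with mean zero, define
\begin{equation}\label{psi}
\Psi_\alpha(X)=\min_{\mu\in\R}\E f_\alpha(X-\mu),\qquad
f_\alpha(x)=\frac1\alpha\log(1-\alpha+\alpha e^x)-x .
\end{equation}
As $\alpha\downarrow0$, $f_\alpha(x)$ increases to $f_0(x)=e^x-1-x$, and
$\Psi_0(X)=\log\E e^X$. Put
\[
\Lambda(w,p)=\Psi_\alpha(-p\cdot\xi(w)),\qquad
\cH(w,p)=\Lambda(w,p)-p\cdot\nabla L(w).
\]

\begin{lemma}\label{lem:ham}
Let $\E_B$ denote the average over batches. Then
\[
\cH_N(w,p):=\frac1M\log\E_B\,e^{-Mp\cdot g_B(w)}\longrightarrow\cH(w,p)
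\]
uniformly on compact sets.
\end{lemma}

The proof is in Appendix \ref{app:ham}. Next, set
\[
Z(w)=\{p:\cH(w,p)\le0\},\qquad \sigma(w,v)=\sup_{p\in Z(w)}p\cdot v,\qquad
\cO=\{w:Z(w)\text{ is bounded}\}.
\]
A \emph{path} is a Lipschitz curve $\phi$ on a compact interval, and its
\emph{cost} is $\int\sigma(\phi,\phi')$. The cost does not depend on the
parametrization, and we use arc length.

A \emph{well} is a bounded open set $U$, equal to the interior of its closure,
such that every solution of $\dot w=-\nabla L(w)$ starting in $U$ stays in $U$
and converges to the same point $\cw\in U$. The well is \emph{passable} if
$\overline U\subset\cO$. Its \emph{barrier} is then
\[
V_\alpha(U)=\inf\{\text{cost of }\phi:\ \phi\text{ is a path in }\overline U
\text{ from }\cw\text{ to }\partial U\}.
\]
Passability means that batches can move the iterate in every direction. Indeed,
letting $t\to\infty$ in $\cH(w,tu)/t$ shows that $w\in\cO$ exactly when, for each
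unit vector $u$, the upper $\alpha$-tail of $-u\cdot\nabla L_1(w)$ has positive
mean. For $\alpha=0$ the tail mean is the essential supremum. A well that is
passable at $\alpha$ is passable at all smaller fractions, and every well becomes
passable when the noise is multiplied by a large constant. Without a condition of
this kind SGD may never leave the well \citep{shirokoff}.

\subsection{KMNST hypothesis in the finite-time regime}

\begin{theorem}\label{thm:exit}
Let $U$ be a passable well, and let $\tau_U$ be the number of steps that SGD
started at $\cw$ takes to leave $U$. Then $V_\alpha(U)>0$,
\[
\frac\gamma M\log\E\tau_U\to V_\alpha(U),\qquad\text{and}\qquad
\frac\gamma M\log\tau_U\to V_\alpha(U)\quad\text{in probability}.
\]
\end{theorem}

We prove this in Appendix \ref{app:exit}. To isolate the effect of sharpness, we
compare wells that are alike in all other respects.

\begin{definition}\label{def:copy}
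A well $U'$ is a \emph{sharper copy} of a well $U$ if there are a $C^1$
diffeomorphism $T$ between neighborhoods of their closures, with $T(U')=U$, and a
continuous function $\lambda$ on $\overline{U'}$, with $\lambda>1$ on $U'$, such
that for $w\in\overline{U'}$
\[
DT(w)\nabla L(w)=\lambda(w)\nabla L(Tw),\qquad
DT(w)\,\xi(w)\overset{d}{=}\sqrt{\lambda(w)}\,\xi(Tw).
\]
\end{definition}

Each Hessian eigenvalue at the minimizer $\cw'$ of $U'$ is $\lambda(\cw')$ times
the corresponding one at $\cw$. The definition covers both of the usual noise
models, with constant $\lambda$.
\begin{itemize}
\item \emph{Same depth and same noise}, as in \citet{dai}. Here
$Tw=\cw+\sqrt\lambda\,(w-\cw')$ and $L(w)=L(Tw)$, and the law of $\xi$ does not
depend on $w$.
\item \emph{Covariance growing in proportion to the Hessian}. Here $T$ is a
translation, the risk is multiplied by $\lambda$, and the noise is multiplied by
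$\sqrt\lambda$.
\end{itemize}
In both cases $T$ carries the diffusion model in $U'$ to the diffusion model in
$U$ run $\lambda$ times faster. The diffusion therefore leaves the sharp well
exactly $\lambda$ times sooner, at every batch size. The next two theorems say
what SGD does. Put
\[
\alpha_*=\tfrac12-\tfrac1{2\sqrt3}=0.2113\ldots,
\]
so that $6\alpha(1-\alpha)\ge1$ exactly on $[\alpha_*,1-\alpha_*]$.

\begin{theorem}[Large batches]\label{thm:large}
Let $U'$ be a sharper copy of $U$, and let both be passable. Then
\[
V_\alpha(U')>V_\alpha(U)
\]
in each of the following cases:
\begin{itemize}
\item[(i)] $\alpha=1/2$;
\item[(ii)] $\alpha\in[\alpha_*,1-\alpha_*]$, and $\xi(w)\overset d=-\xi(w)$ for
each $w\in\overline U$;
\item[(iii)] $\alpha\in(0,1)$, and $\xi(w)$ is Gaussian for each
$w\in\overline U$.
\end{itemize}
The ranges in (i) and (ii) are optimal. For each $\alpha\ne1/2$ there is an
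example with bounded noise in which the inequality is reversed. For each
$\alpha\notin[\alpha_*,1-\alpha_*]$ there is such an example with bounded
symmetric noise.
\end{theorem}

\begin{theorem}[Small batches]\label{thm:small}
Let $U'$ be a sharper copy of $U$.
\begin{itemize}
\item[(i)] Assume (A.3). Suppose that for each $w\in\overline U$ and $p\neq0$,
the law of $p\cdot\xi(w)$ is a mixture of centered Gaussians with non-constant
variance. Then there is $\alpha_0>0$ such that for all $\alpha\in[0,\alpha_0)$
both wells are passable and
\[
V_\alpha(U')<V_\alpha(U).
\]
\item[(ii)] Suppose that on $\overline U$ the law of $\xi(w)$ is rotation
invariant and independent of $w$, and that its first coordinate $Y$ satisfies
$\P(Y>y)\sim cy^{-a}$ with $c>0$ and $a>1$. For all small $\alpha>0$, both wells
are passable, $V_\alpha(U')<V_\alpha(U)$ if $a>2$, and $V_\alpha(U')>V_\alpha(U)$
if $a<2$. If $\lambda$ is constant, then
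\[
\lim_{\alpha\downarrow0}\frac{V_\alpha(U')}{V_\alpha(U)}
=\lambda^{-(a-2)/(2a-2)}.
\]
\end{itemize}
\end{theorem}

The proofs are in Appendices \ref{app:large} and \ref{app:small}. We make three
remarks. \emph{First}, Theorem \ref{thm:large} has no smallness assumption. The
well may have any shape, and the noise may be anisotropic and depend on $w$. In
cases (i) and (ii) the noise needs only a first moment. \emph{Second}, Gaussian
sample gradients do not justify the diffusion model on this time scale. By
(iii), their reuse in large batches gives an exponential preference for the sharp
well. \emph{Third}, a Gaussian scale mixture is symmetric, so Theorem
\ref{thm:large}(ii) and Theorem \ref{thm:small}(i) apply to the same problem. By
Theorem \ref{thm:exit}, there is then an exponentially wide range of training
horizons on which small-batch SGD has left the sharp well but not the flat one,
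and another on which large-batch SGD has left the flat well but not the sharp
one.

\subsection{KMNST hypothesis in the asymptotic regime}

Two disjoint passable wells $U_1,U_2$, with minimizers $\cw_1,\cw_2$, are
\emph{linked} if for $i=1,2$ and every $\e>0$ some path in $\cO$ from $\cw_i$ to
the other minimizer costs at most $V_\alpha(U_i)+\e$. For example, passable wells
are linked if they lie on a \emph{common plateau}. By this we mean that
$\partial U_1\cup\partial U_2$ is contained in a set of critical points of $L$
within which any two points can be joined by a path.

From now on $\pi=\pi_N$ is any stationary law of \eqref{sgd} that gives positive
mass to the union of the two wells under discussion. Remark \ref{rem:exist} gives
a sufficient condition for such laws to exist.

\begin{theorem}\label{thm:stat}
Let $U_1,U_2$ be linked, and let $A_i\subset U_i$ be Borel neighborhoods of
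$\cw_i$. Then
\[
\frac\gamma M\log\frac{\pi(A_2)}{\pi(A_1)}\longrightarrow
V_\alpha(U_2)-V_\alpha(U_1).
\]
\end{theorem}

The proof is in Appendix \ref{app:exit}. Together with Theorems \ref{thm:large}
and \ref{thm:small}, it gives both directions of the KMNST hypothesis.

\begin{corollary}\label{cor}
Let $U'$ be a sharper copy of $U$. Suppose that the two wells are disjoint, lie
on a common plateau and are passable at $\alpha=1/2$, and that the noise is as in
Theorem \ref{thm:small}(i). Then there are $\alpha_0>0$ and constants
$c_\alpha>0$ such that
\[
\frac{\pi(U')}{\pi(U)}=
\begin{cases}
e^{-(c_\alpha+o(1))M/\gamma}, & 0\le\alpha<\alpha_0,\\[2pt]
e^{+(c_\alpha+o(1))M/\gamma}, & \alpha_*\le\alpha\le1/2.
\end{cases}
\]
\end{corollary}

The proofs of Theorems \ref{thm:exit} and \ref{thm:stat} use the algorithm only
through Lemma \ref{lem:ham}. They are unchanged if we add to all the losses a
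function whose gradient tends to zero uniformly. By a diagonal argument, each
strict preference therefore survives every fixed, sufficiently small $C^1$
perturbation of the risk. In particular, the preferred well can be the shallower
one. The same observation covers batches drawn \emph{with} replacement. There
$\cH_N$ does not depend on $M$, so under (A.3) the barrier is $V_0$ at every
batch size and no transition occurs.

We now locate the transition, for two wells of unrelated shapes. Let $w^*$ be a
nondegenerate saddle of index one. Its two descending gradient lines
$\Gamma_1,\Gamma_2$ are assumed to end at distinct nondegenerate minimizers
$\cw_1,\cw_2$. Suppose that for some $c>0$ the component $\cD$ of
$\{L<L(w^*)+c\}$ containing $w^*$ is bounded, and that $\overline\cD$ contains no
other critical point. Let $U_i$ be the set of points of $\cD$ that flow to
$\cw_i$, and define
\[
H_i=L(w^*)-L(\cw_i),\qquad S_i=\int_{\Gamma_i}|\nabla L|^3\,ds .
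\]
The number $S_i$ measures the sharpness of the well along its escape route. A
parabolic wall of curvature $k$ and height $H$ has $S=kH^2$.

\begin{theorem}[Critical batch fraction]\label{thm:crit}
Suppose that $\xi(w)\overset d=\sqrt\beta\,\zeta$ for all $w$, where $\zeta$ is
symmetric and $\E(u\cdot\zeta)^2=1$, $\E(u\cdot\zeta)^4=\kappa<\infty$ for all
unit vectors $u$. Let $J$ be a compact subset of $(0,1)$, or of $[0,1)$ if (A.3)
holds. For all large $\beta$ and all $\alpha\in J$, the sets $U_1,U_2$ are linked
passable wells. As $\beta\to\infty$, uniformly in $\alpha\in J$,
\begin{equation}\label{expansion}
V_\alpha(U_i)=\frac{2H_i}{(1-\alpha)\beta}
+\frac{2D(\alpha)\,S_i}{3(1-\alpha)^3\beta^2}+o(\beta^{-2}),
\end{equation}
where $D(\alpha)=6(\kappa-2)\alpha(1-\alpha)-(\kappa-3)$. In particular, if
$L(\cw_1)=L(\cw_2)$ and $\kappa>3$, then
\[
\lim\frac\gamma M\log\frac{\pi(U_2)}{\pi(U_1)}
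=\frac{4(\kappa-2)(\alpha-\alpha_c)(1-\alpha_c-\alpha)}{(1-\alpha)^3\beta^2}
\,(S_2-S_1)+o(\beta^{-2}),
\]
where the limit on the left is \eqref{regime} at fixed $\beta$, and
\begin{equation}\label{alphac}
\alpha_c=\frac12-\frac12\sqrt{\frac{\kappa}{3(\kappa-2)}}.
\end{equation}
\end{theorem}

The proof is in Appendix \ref{app:crit}. The first term of \eqref{expansion} is
the exponent of \citet{dai}, with the usual finite-population correction of the
variance. It is the same for equally deep wells, so the second term decides. For
strong noise the flatter well is selected when $\alpha<\alpha_c$, and the sharper
well when $\alpha_c<\alpha<1-\alpha_c$. The preference reverses once more at
$1-\alpha_c$, because the noise of a nearly full batch comes from the small set
of samples left out. If $\kappa\le3$, then $D>0$ on $(0,1)$, and the sharper well
is selected at every positive fraction.

\section{Numerical illustrations}

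The figures in this section are values of the formulas above, not results of
training experiments.

Consider the estimation of a location parameter with a non-convex penalty,
$L_n(w)=\frac12|w-x_n|^2+R(w)$, where $x_n=\sqrt\beta\,\zeta_n$. The noise is
$-x_n$, and any risk landscape can be obtained by choosing $R$. Let $\zeta_n$
have law $\frac34\mathcal N(0,\frac23I)+\frac14\mathcal N(0,2I)$. The covariance
of the noise is then exactly $\beta I$, as \citet{dai} assume, and $\kappa=4$.
This noise satisfies the hypotheses of Corollary \ref{cor} and of Theorem
\ref{thm:crit}. For strong noise, the selection turns from flat to sharp when the
batch holds $9.2\%$ of the data. Other values of \eqref{alphac} are as follows.

\begin{center}
\begin{tabular}{lccccc}
\toprule
Kurtosis $\kappa$ & $3$ & $4$ & $6$ & $9$ & $\to\infty$\\
Critical fraction $\alpha_c$ & $0$ & $9.2\%$ & $14.6\%$ & $17.3\%$ & $21.1\%$\\
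\bottomrule
\end{tabular}
\end{center}

The limit as $\kappa\to\infty$ is the constant $\alpha_*$ of Theorem
\ref{thm:large}. With polynomial tails the effect on the barrier is large. For
Student noise with five degrees of freedom and $\alpha\downarrow0$, a copy that
is $256$ times sharper has one eighth of the barrier, whereas the diffusion model
gives the two wells equal barriers.

\section{Related work}

Diffusion models in which the batch size sets a temperature are studied by
\citet{jastrzebski}, \citet{hu} and \citet{dai,dai2}. \citet{xie} and
\citet{ibayashi} obtain an exponential preference for flat minima from noise that
is stronger in sharp wells of the same depth. In these models a change of $M$
multiplies all escape exponents by a common factor, so it cannot reverse their
order.

The closest work is that of \citet{azizian1,azizian2}. They extend the theory of
\citet{fw} to SGD with a fixed gradient oracle, and they express its stationary
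law and convergence time through a quasi-potential. We compare as follows.
\begin{itemize}
\item Theorems \ref{thm:exit} and \ref{thm:stat} are results of the same kind,
and their proofs use standard tools: exponential tilting, and the duality between
path costs and subsolutions \citep{fathi}. We give the proofs because our oracle
changes with $N$, our speed is $M/\gamma$, and our sample gradients may be
heavy-tailed.
\item Our main contribution is to determine how the order of the barriers depends
on the batch size. To our knowledge Theorems \ref{thm:large}, \ref{thm:small}
and \ref{thm:crit} are new.
\end{itemize}
The conditioning argument behind Lemma \ref{lem:ham} is classical in
finite-population sampling; see \citet{erdos} and \citet{robinson}.

\citet{shirokoff} show that the diffusion model can misrepresent the invariant
measures of SGD. Examples in which SGD prefers sharp solutions are given by
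\citet{ziyin} and \citet{xu}. Stability analyses \citep{wu,andreyev} provide a
different link between batch size and sharpness. It operates when the learning
rate is comparable to the inverse curvature, whereas the effect found here
persists as $\gamma\to0$. Finally, \citet{simsekli} model infinite-variance noise
by a L\'evy process and obtain a preference for wide wells. Theorem
\ref{thm:small}(ii) shows that such noise has the opposite effect when batches
hold a small fixed fraction of the data.

\section{Conclusion}

For SGD with a small learning rate, the ratio $\gamma/M$ sets the scale of the
escape exponents, and the fraction $M/N$ decides which minimum is selected. For
wells that differ only in sharpness, and for broad classes of noise, this proves
the KMNST hypothesis in both the finite-time and the asymptotic regime. For
strong isotropic noise it gives an explicit critical fraction.

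Our results concern fixed dimension, nondegenerate noise and batches drawn afresh
at each step. They do not cover interpolating networks or reshuffling by epochs,
and they say nothing about generalization. When two wells already have different
barriers in the diffusion model, the effect found here competes with that
difference. It remains open whether, at moderate noise, the preference can change
more than once in $(0,\alpha_*)$.

\section*{Appendix}
\appendix

\section{Proof of Lemma \ref{lem:ham}}\label{app:ham}

Put $x_n=-p\cdot\nabla L_n(w)$ and $a=M/N$.

\emph{The case $\alpha>0$.} Include each index independently with probability
$a$, and let $S$ be the number included. Given $S=M$, the selected set is a
uniform batch. Let $\P_\mu$ instead include index $n$ with probability
$ae^{x_n-\mu}/(1-a+ae^{x_n-\mu})$. For every $\mu$,
\[
\E_B\,e^{\sum_{n\in B}x_n}
=\Big[e^{M\mu}\prod_{n\le N}(1-a+ae^{x_n-\mu})\Big]\frac{\P_\mu(S=M)}{\P(S=M)} .
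\]
Choose $\mu$ to minimize the bracket. The first-order condition is $\E_\mu S=M$.
If a sum of independent Bernoulli variables has an integer mean, that integer is
a mode \citep{darroch}. Under both laws $S$ has variance at most $M$, so
Chebyshev's inequality places both probabilities in $[1/(7\sqrt M),1]$. Hence
\[
\cH_N(w,p)=\min_\mu\Big\{\mu+\frac1{aN}\sum_{n\le N}\log(1-a+ae^{x_n-\mu})\Big\}
+O\Big(\frac{\log M}M\Big).
\]
By (A.1) and the uniform strong law of large numbers, the expression in braces
converges to its expectation, uniformly on compact sets of $(w,p,\mu,a)$ with
$0<a<1$. It is convex in $\mu$, and its limit tends to infinity as
$|\mu|\to\infty$. So the minima converge locally uniformly, to
$\min_\mu\E f_\alpha(x_1-\mu)+\E x_1=\cH(w,p)$.

\emph{The case $\alpha=0$.} For every $R>0$,
\[
\frac1N\sum_{n\le N}\min(e^{x_n},R)-\frac{RM}N\ \le\ e^{\cH_N(w,p)}\ \le\
\frac1N\sum_{n\le N}e^{x_n}.
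\]
The upper bound is Maclaurin's inequality. For the lower bound, draw the batch
one index at a time. At each draw, the conditional mean of $e^{x_n}$ is at least
the left side. Now apply the uniform strong law and let $R\to\infty$, using
(A.3). \qed

\section{Properties of the barrier}\label{app:barrier}

By \eqref{psi}, (A.2) and dominated convergence, $\Lambda$ is continuous, convex
in $p$, positive for $p\ne0$, and $o(|p|)$ as $p\to0$, locally uniformly in $w$.
This appendix uses only these properties. They have the following consequences.

\begin{itemize}
\item[(F1)] The set $\cO$ is open, and $Z$ is locally bounded on it. Indeed,
$w\in\cO$ exactly when $\cH(w,\cdot)>0$ on some sphere centered at $0$. At a
critical point of $L$ we have $Z=\{0\}$, so critical points lie in $\cO$.

\item[(F2)] If $u\cdot\nabla L(w)>0$, then $\cH(w,tu)<0$ for small $t>0$. On a
compact set without critical points, one $t$ works for $u=\nabla L(w)$.

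\item[(F3)] The function $\sigma\ge0$ is continuous on $\cO\times\R^d$. Upper
semicontinuity follows from (F1). Lower semicontinuity is trivial at critical
points. Elsewhere it holds because, by (F2), the set $\{\cH(w,\cdot)<0\}$ is
dense in $Z(w)$.

\item[(F4)] Every $p\in Z(w)$ has $p\cdot\nabla L(w)\ge0$, so gradient descent
lines have cost zero. Adding short segments, we can join any point in the closure
of a passable well to its minimizer by a path in $\cO$ of arbitrarily small cost.

\item[(F5)] Take a closed ball in a well $U$ centered at $\cw$. Choose
$L(\cw)<h_1<h_2$ with $h_2$ below the minimum of $L$ on its boundary, and let $A$
be the part of the ball where $h_1\le L\le h_2$. Every path from $\cw$ to
$\partial U$ has a subpath in $A$ from level $h_1$ to level $h_2$. By (F2),
$t\nabla L\in Z$ on $A$ for some $t>0$, so $V_\alpha(U)\ge t(h_2-h_1)>0$.
\end{itemize}

We write $\cB(x,r)$ for the open ball, and $V=V_\alpha(U)$.

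\begin{lemma}\label{lem:sub}
Let $U$ be a passable well and $\e>0$. There are a compact set $K\subset U$, a
ball $\cB=\cB(\cw,\rho)\subset K$, a number $c>0$ and a function
$\Phi\in C^2(\R^d)$, constant outside a compact set, such that
\[
|\Phi|\le\e\text{ on }\cB,\qquad \Phi\ge V-\e\text{ outside }K,\qquad
\cH(w,\nabla\Phi(w))\le-c\text{ on }K\setminus\cB .
\]
\end{lemma}

\begin{proof}
We may assume $\e<V$. Let $W(w)$ be the infimum of the costs of paths in $U$ from
$\cw$ to $w$. If $R$ bounds $Z$ on $\overline U$, then $W$ is locally
$R$-Lipschitz and $W(w)\ge V-R\operatorname{dist}(w,\partial U)$. So
$K=\{W\le V-\e/2\}$ is a compact subset of $U$. Let $F=W$ on $K$ and $F=V-\e/2$
elsewhere. Then $F$ is Lipschitz. Comparison with short segments gives
$\nabla F\cdot v\le\sigma(w,v)$ for all $v$ wherever $F$ is differentiable. Thus
$\cH(w,\nabla F)\le0$ almost everywhere.

Let $F_r$ be a mollification of $F$ at scale $r$. Jensen's inequality and uniform
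continuity give $\sup_K\cH(w,\nabla F_r)\le o(1)$ as $r\to0$. Choose $\rho$ so
that $\cB\subset K$ and $F\le\e/2$ on $\cB$. By (F2), choose $t>0$ with
$\cH(w,t\nabla L)<0$ on $K\setminus\cB$. Let $\chi$ be a smooth cutoff equal to
$1$ near $K$. By convexity, $\Phi=(1-s)F_r+st\chi L$ has the required properties
if we take first $s$ and then $r$ small.
\end{proof}

\begin{lemma}\label{lem:cont}
Let $\Lambda_j\to\Lambda$ uniformly on compact subsets of
$\overline U\times\R^d$, all these functions having the properties above. If $U$
is passable for $\Lambda$, then it is passable for $\Lambda_j$ when $j$ is large,
and the barriers converge.
\end{lemma}

\begin{proof}
As in (F1), the sets $Z_j(w)$ are eventually bounded, uniformly on $\overline U$.
Hence $\limsup\sigma_j\le\sigma$, and Fatou's lemma on a fixed path gives
$\limsup V_j\le V$. Now take $\Phi$ from Lemma \ref{lem:sub}. For large $j$ we
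have $\nabla\Phi\in Z_j$ on $K\setminus\cB$. Every path from $\cw$ to
$\partial U$ has a subpath in $K\setminus\cB$ from $\partial\cB$ to $\partial K$.
So $V_j\ge V-2\e$.
\end{proof}

\section{Proofs of Theorems \ref{thm:exit} and \ref{thm:stat}}\label{app:exit}

We repeatedly use $\log(1/\gamma)=o(\eta)$ and $M=o(\eta)$.

\begin{lemma}\label{lem:reach}
Let $\phi$ be a path in $\cO$ from $x$ to $y$ with cost $I$, and let $\e,r>0$.
There are $\rho,T>0$ such that for large $N$, SGD started anywhere in
$\cB(x,\rho)$ visits $\cB(y,r)$ within $T/\gamma$ steps with probability at least
$e^{-\eta(I+\e)}$.
\end{lemma}

\begin{proof}
By (F3) we may assume that $\phi:[0,\ell]\to\cO$ is a polygon. Let
$K\subset\cO$ be a compact neighborhood of it. Choose $R$ with $\cH>0$ on
$K\times\{|p|=R\}$, and let $\delta>0$ be small. For large $N$ and $w\in K$, the
convex set $\{\cH_N(w,\cdot)\le\delta\}$ is a neighborhood of $0$ contained in
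$\cB(0,R)\cap\{\cH(w,\cdot)\le2\delta\}$. Given a unit vector $v$, let $p$
maximize $p\cdot v$ on this set. Then
\[
\cH_N(w,p)=\delta,\qquad \nabla_p\cH_N(w,p)=\theta v,\qquad
\delta/R\le\theta\le C .
\]
The lower bound on $\theta$ follows from $p\cdot\nabla_p\cH_N\ge\cH_N$. The upper
bound holds because the convex functions $\cH_N$ are locally uniformly bounded.

Let $Q$ be the law on batches with density $e^{-M(p\cdot g_B(w)+\delta)}$. Under
$Q$, the mean of $-g_B(w)$ is $\theta v$. Its second moment is bounded, since for
$|u|\le1$ Jensen's inequality gives
$\E_Qe^{-u\cdot g_B}\le e^{\cH_N(w,p+u)-\delta}\le C$.

Run the chain with these laws. At step $k$ use $w=w_k$ and $v=v_k=\phi'(t_k+)$,
where $t_0=0$ and $t_{k+1}=t_k+\gamma\theta_k$. Stop when $t_k\ge\ell$ or
$w_k\notin K$. This takes at most $T/\gamma$ steps, with $T=\ell R/\delta+1$. The
vectors $\Delta_k=w_{k+1}-w_k-\gamma\theta_kv_k$ are martingale differences with
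variance $O(\gamma^2)$. By Doob's inequality, with tilted probability at least
$1/2$, all partial sums of $\Delta_k$ and of $p_k\cdot\Delta_k$ are at most
$\gamma^{1/4}$ in norm. On this event
\[
|w_k-\phi(t_k\wedge\ell)|\le\rho+\gamma^{1/4}+O(\gamma)<2\rho .
\]
For small $\rho$ the chain therefore stays in $K$ and ends in $\cB(y,r)$. On the
same event the log-likelihood ratio is at most
\[
\eta\sum_kp_k\cdot(w_{k+1}-w_k)\le
\eta\Big(\sum_k(t_{k+1}-t_k)\,p_k\cdot v_k+\gamma^{1/4}\Big).
\]
As $\delta\downarrow0$, the support function of $\{\cH(w,\cdot)\le2\delta\}$
decreases to $\sigma(w,v)$. By Dini's theorem the convergence is uniform for
$w\in K$ and $|v|=1$. For small $\delta$ and $\rho$ and large $N$, the last
display is thus at most $\eta(I+\e/2)$. The event has original probability at
least $\frac12e^{-\eta(I+\e/2)}$.
\end{proof}

\begin{lemma}\label{lem:stay}
Let $U$ be a passable well and $\e>0$. There is $\rho>0$ such that for large $N$,
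all $w\in\cB(\cw,\rho)$ and all $k$,
\[
\P_w(\tau_U\le k)\le(k+1)\,e^{-\eta(V-\e)}.
\]
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:sub} with $\e/3$, and let $b=\sup|\nabla\Phi|$. Fix
$w\in K$ and write $g=g_B(w)$. Then
\[
\eta[\Phi(w-\gamma g)-\Phi(w)]\le
\min\{-M\nabla\Phi(w)\cdot g+CM\gamma|g|^2,\ bM|g|\}.
\]
Lemma \ref{lem:ham} at the points $p=\pm(b+1)\sqrt d\,e_i$ gives
$\E_Be^{(b+1)M|g|}\le e^{C_1M}$. Splitting at $|g|=\gamma^{-1/4}$, we get
\[
\E_B\,e^{\eta[\Phi(w-\gamma g)-\Phi(w)]}\le
e^{M(\cH_N(w,\nabla\Phi)+C\gamma^{1/2})}+e^{M(C_1-\gamma^{-1/4})}.
\]
For large $N$, the right side is at most $e^{-c/2}+o(1)\le1$ on $K\setminus\cB$,
and at most $e^{\eta\e/3}$ on $\cB$. Hence
$\E_we^{\eta\Phi(w_1)}\le e^{\eta\Phi(w)}+e^{2\eta\e/3}$ on $K$. Let
$\tau\le\tau_U$ be the exit time from $K$. For $w\in\cB$ we obtain
$\E_we^{\eta\Phi(w_{k\wedge\tau})}\le(k+1)e^{2\eta\e/3}$. Since
$\Phi(w_\tau)\ge V-\e/3$, the claim follows.
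\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exit}]
Positivity is (F5), and Lemma \ref{lem:stay} gives both lower bounds. Every point
of $\partial U$ is a limit of points outside $\overline U$. By (F4), each point
of $\overline U$ can therefore be joined to a point outside $\overline U$ by a
path in $\cO$ of cost at most $V+\e$. Lemma \ref{lem:reach} and a finite covering
give $T$ with $\P_w(\tau_U\le T/\gamma)\ge e^{-\eta(V+2\e)}$ for all $w\in U$.
Thus $\E\tau_U\le(T/\gamma)e^{\eta(V+2\e)}$. Markov's inequality gives the upper
bound in probability.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stat}]
Write $V_i=V_\alpha(U_i)$, fix a small $\e>0$, and let $(w_k)_{k\in\mathbb Z}$ be
the stationary chain. By (F4), Lemma \ref{lem:reach} and compactness, the chain
goes from any point of $U_i$ to $A_i$ within $m=O(1/\gamma)$ steps with
probability at least $e^{-\eta\e}$. So
$e^{-\eta\e}\pi(U_i)\le(m+1)\pi(A_i)$, and it suffices to treat $A_i=U_i$.

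Take $\rho$ from Lemma \ref{lem:stay} for $U_2$. Since the wells are linked, the
chain goes from any point of $U_1$ to $\cB(\cw_2,\rho)$ within $m=O(1/\gamma)$
steps with probability at least $e^{-\eta(V_1+\e)}$. For $k\ge m$ let
\[
E_k=\{w_{-k}\in U_1,\text{ and }w_j\in U_2\text{ for all }j\in[-k+m,0]\}.
\]
The strong Markov property and Lemma \ref{lem:stay} give
\[
\P(E_k)\ge\tfrac12\pi(U_1)e^{-\eta(V_1+\e)}
\qquad\text{for } m\le k\le e^{\eta(V_2-2\e)}.
\]
Because the wells are disjoint, $E_k$ and $E_{k'}$ are disjoint when
$|k-k'|\ge m$. Each $E_k$ implies $w_0\in U_2$. Therefore
\[
m\,\pi(U_2)\ge\sum_k\P(E_k)\ge\tfrac14\pi(U_1)e^{\eta(V_2-V_1-3\e)}.
\]
Exchanging the two wells gives the opposite bound.
\end{proof}

\begin{remark}\label{rem:exist}
Suppose that $b_n=\sup_w|\nabla L_n(w)-w|$ is integrable, as for Lipschitz losses
with weight decay. For $\gamma<1$ the chain is Feller and preserves a large ball,
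so it has a stationary law there. This law satisfies
$\int|w|\,d\pi\le N^{-1}\sum_nb_n$, so it charges a fixed ball. From that ball
SGD follows the gradient flow over bounded time intervals with high probability,
and so reaches any neighborhood of the critical set. If every critical point can
be joined to $\cw_1$ by a path in $\cO$, Lemma \ref{lem:reach} then gives
$\pi(U_1)>0$ for large $N$.
\end{remark}

\section{Proof of Theorem \ref{thm:large}}\label{app:large}

We first reduce the comparison of two wells to a scalar inequality.

\begin{lemma}\label{lem:compare}
Let $U'$ be a sharper copy of $U$, and let both be passable. Suppose that for all
$x\in\overline U$ and $q\ne0$, the function $t\mapsto\Lambda(x,tq)/t^2$ is
strictly decreasing on $(0,\infty)$. Then $V_\alpha(U')>V_\alpha(U)$. If it is
strictly increasing, then $V_\alpha(U')<V_\alpha(U)$.
\end{lemma}

\begin{proof}
Put $x=Tw$ and $p=DT(w)^\top q$, so that $p\cdot dw=q\cdot dx$. Definition
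\ref{def:copy} gives
\begin{equation}\label{pullback}
\Lambda(w,p)=\Lambda(x,\sqrt\lambda\,q),\qquad
p\cdot\nabla L(w)=\lambda\,q\cdot\nabla L(x).
\end{equation}
So $V_\alpha(U')$ is the barrier of $U$ computed with the support function
$\sigma'$ of
\[
Z'(x)=\{q:\Lambda(x,\sqrt\lambda\,q)/\lambda\le q\cdot\nabla L(x)\}.
\]
In the decreasing case $Z\subset Z'$, and for $x\in U$ every nonzero point of
$Z(x)$ is interior to $Z'(x)$. Thus $\sigma'\ge\sigma$, with strict inequality
when $x\in U$ and $\sigma(x,v)>0$.

Take $A$ from (F5), and let $\Sigma$ be the compact set of pairs $(x,v)$ with
$x\in A$, $|v|=1$ and $v\cdot\nabla L(x)\ge0$. Applying (F2) to
$u=v+\nabla L/|\nabla L|$ shows that $\sigma>0$ on $\Sigma$. By continuity,
$\sigma'-\sigma\ge c>0$ there. Every path from $\cw$ to $\partial U$ spends
length at least $(h_2-h_1)/\max_A|\nabla L|$ in $\Sigma$. This gives the strict
inequality. In the increasing case, exchange $Z$ and $Z'$.
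\end{proof}

For cases (i)--(iii), it remains to show that $\Psi_\alpha(tX)/t^2$ is strictly
decreasing, where $X$ is non-constant with mean zero. For $\alpha>0$ the
derivative $f_\alpha'$ is bounded, and the minimizer $\mu_t$ in \eqref{psi} for
$tX$ is unique and continuous in $t$. So we may differentiate $\Psi_\alpha(tX)$
in $t$ with $\mu=\mu_t$ held fixed.

\paragraph{Case (i).}
Here $f_{1/2}(x)=2\log\cosh(x/2)$, and $f_{1/2}(x)/x^2$ is strictly decreasing in
$|x|$. Hence
\[
\Psi_{1/2}(tX)/t^2=\min_m\E f_{1/2}(t(X-m))/t^2
\]
is an attained minimum of strictly decreasing functions of $t$. It is therefore
strictly decreasing.

\paragraph{Case (ii).}
Since $\alpha f_\alpha(x)=(1-\alpha)f_{1-\alpha}(-x)$, we may assume
$\alpha\ge1/2$. Put
\[
A(v)=2\log\cosh\frac v2,\qquad b=\log\frac\alpha{1-\alpha},\qquad
m=A'(b)=2\alpha-1,\qquad v_0=\log(2+\sqrt3).
\]
Then $\cosh v_0=2$, and the condition $6\alpha(1-\alpha)\ge1$ says that
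$0\le b\le v_0$. We have $2\alpha f_\alpha(x)=A(b+x)-A(b)-mx$, and
\[
G(u,v):=\frac{A(v+u)+A(v-u)}2=\log\frac{\cosh u+\cosh v}2 .
\]
With $Y=t|X|$, the symmetry of $X$ gives
\[
F(t):=2\alpha\Psi_\alpha(tX)=\min_v\{\E G(Y,v)-A(b)-m(v-b)\}.
\]
Fix $t>0$ and let $v$ be the minimizer, so that $\E G_v(Y,v)=m\ge0$. Here
$G_v=\sinh v/(\cosh u+\cosh v)$. This forces $v\ge0$. It then gives
$m\le G_v(0,v)=A'(v)$, so $v\ge b$. Define
\[
r=(v-v_0)_+\le v-b,\qquad Q(u)=2G(u,v)-uG_u(u,v)-rG_v(u,v).
\]
We claim that $Q'(u)>0$ for $u>0$. Granting this, we have
$\E Q(Y)>Q(0)=2A(v)-rA'(v)$, and hence
\begin{align*}
2F(t)-tF'(t)&=\E Q(Y)+rm-2A(b)-2m(v-b)\\
&>2\int_b^v(A'(z)-m)\,dz-r\,(A'(v)-m)\\
&\ge(v-b-r)(A'(v)-m)\ \ge\ 0 .
\end{align*}
The third line uses the concavity of $A'(z)=\tanh(z/2)$ on $[0,\infty)$. So
$F(t)/t^2$ is strictly decreasing.

To prove the claim, put $y=u\coth u-1>0$. Differentiation gives
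\[
\frac{(\cosh u+\cosh v)^2}{\sinh u}\,Q'(u)
=\cosh u-\frac u{\sinh u}-y\cosh v+r\sinh v=:P(u,v).
\]
We show that $P(u,v)>0$ for all $u>0$ and $v\ge0$, in three cases.
\begin{itemize}
\item If $v\le v_0$, then $r=0$ and $\cosh v\le2$, so
\[
P\sinh u\ge\sinh u\cosh u-u-2(u\cosh u-\sinh u)
=\sum_{k\ge1}\frac{4^k-4k}{(2k+1)!}u^{2k+1}>0 .
\]
\item If $v>v_0$ and $y\le1$, then $\partial_vP=(1-y)\sinh v+r\cosh v\ge0$. So
$P(u,v)\ge P(u,v_0)>0$.
\item If $v>v_0$ and $y>1$, then $u>1.9$ and
$y=u-1+2u/(e^{2u}-1)<u-0.9$. Since $(y-r)e^r\le e^{y-1}$,
\[
y\cosh v-r\sinh v=(y-r)\sinh v+ye^{-v}
\le\tfrac12e^{v_0+y-1}+ye^{-v_0}\le0.28e^u+0.27(u-0.9).
\]
Using $\cosh u\ge e^u/2$ and $u\le\sinh u$, we get $P\ge0.22e^u-0.27u-0.76$. The
right side is positive at $u=1.9$ and increasing beyond it.
\end{itemize}

\paragraph{Case (iii).}
We may take $X$ standard normal. Put
$\rho_t(x)=\alpha e^{tx-\mu_t}/(1-\alpha+\alpha e^{tx-\mu_t})$. The first-order
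condition for $\mu_t$ is $\E\rho_t(X)=\alpha$. For $\psi(t)=\Psi_\alpha(tX)$,
Gaussian integration by parts gives
\[
\alpha\psi'(t)=\E[X\rho_t]=t\,\E[\rho_t(1-\rho_t)]=t\,(\alpha-\E\rho_t^2).
\]
If $s>t$, then $\rho_s-\rho_t$ has mean zero and changes sign exactly once, from
negative to positive, at some point $x_0$. The function $h=\rho_s+\rho_t$ is
strictly increasing. Therefore
\[
\E\rho_s^2-\E\rho_t^2=\E[(\rho_s-\rho_t)(h-h(x_0))]>0 .
\]
So $\psi'(t)/t$ is strictly decreasing, and the same holds for
$\psi(t)/t^2=\int_0^1\frac{\psi'(tz)}{tz}\,z\,dz$.

\paragraph{Optimality of the ranges.}
Let $d=1$, and let $X=-\xi$ be bounded, with variance one and a law independent
of $w$. The function $r(t)=\Psi_\alpha(tX)/t^2$ is analytic near $0$. In the
Taylor expansion \eqref{taylor} below, the minimizing $\mu$ is $O(t^2)$, so
\[
r'(0)=(1-\alpha)(1-2\alpha)\,\E X^3/6 .
\]
If $\alpha\ne1/2$, choose $X$ with $r'(0)>0$. If $6\alpha(1-\alpha)<1$, we may
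instead choose $X$ symmetric, with kurtosis so large that $D(\alpha)<0$. Then $r$
is even, and $r''(0)>0$ by \eqref{quartic}. In both cases $r$ is strictly
increasing on some interval $[0,t_0]$, and $r(t)\ge r(-t)$ there.

Let $U=(-1,1)$ with $L(w)=\e w^2/2$. By \eqref{pullback}, the barrier of a copy
with constant factor $\lambda$ is $\min_\pm\int_0^1p_\pm(x)\,dx$, where
$p_\pm>0$ solves $p\,r(\pm\sqrt\lambda\,p)=\e x$. For small $\e$ and
$\lambda\in[1,2]$, we have $p_+\le p_-$, and $p_+$ is strictly decreasing in
$\lambda$. The sharper copy thus has the smaller barrier. \qed

\section{Proof of Theorem \ref{thm:small}}\label{app:small}

\paragraph{Part (i).}
If $X$ is centered Gaussian given its random variance $W$, then
$\Psi_0(tX)=\log\E e^{t^2W/2}$. This is at least $t^2\E W/2$, so both wells are
passable at $\alpha=0$. It is also a strictly convex function of $t^2$ that
vanishes at $0$. So $\Psi_0(tX)/t^2$ is strictly increasing, and Lemma
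\ref{lem:compare} gives $V_0(U')<V_0(U)$.

As $\alpha\downarrow0$, Dini's theorem shows that
$\E f_\alpha(-p\cdot\xi(w)-\mu)$ converges locally uniformly to
$\E f_0(-p\cdot\xi(w)-\mu)$. By convexity and coercivity in $\mu$, so do the
minima. Lemma \ref{lem:cont} extends the strict inequality to small $\alpha$.

\paragraph{Part (ii).}
Put $\ell=\log(1/\alpha)$, $t=\ell\alpha^{1/(a-1)}$ and $c_1=c/(a-1)$. We show
that on $\overline U$,
\begin{equation}\label{power}
\Lambda(w,tq)/t\longrightarrow c_1|q|^a\qquad\text{as }\alpha\downarrow0.
\end{equation}
Fix $q\ne0$ and let $X=t|q|Y$, so that $\Lambda(w,tq)=\Psi_\alpha(X)$. For each
fixed $k>0$, the tail assumption gives
\begin{equation}\label{tail}
\alpha^{-1}\E(X-k\ell)_+\sim k^{1-a}c_1t|q|^a .
\end{equation}

For the upper bound, take $\mu=0$ in \eqref{psi} and fix $k<1$. We have
$f_\alpha(x)\le C\min(x^2,|x|)$ for $x\le1$, and
$f_\alpha'(x)\le\min(e^x,1/\alpha)$. Hence
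\[
\Psi_\alpha(X)\le C\,\E\min(X^2,|X|)+\alpha^{-k}\P(X>1)
+\alpha^{-1}\E(X-k\ell)_+ .
\]
The first term is $o(t)$ by dominated convergence. The second is
$O(\alpha^{-k}t^a)=O(t\,\alpha^{1-k}\ell^{a-1})=o(t)$. Now use \eqref{tail} and
let $k\uparrow1$.

For the lower bound, let $\mu$ be the minimizer. For $\alpha\le1/2$, Jensen's
inequality gives $f_{1/2}(-\mu)\le f_\alpha(-\mu)\le\Psi_\alpha(X)\to0$, so
$\mu\to0$. Since $f_\alpha\ge0$ and $\log(1-\alpha+\alpha e^x)\ge x-\ell$,
\[
f_\alpha(x)\ge\frac{1-\alpha}\alpha\Big(x-\frac\ell{1-\alpha}\Big)_+ .
\]
For fixed $k>1$ and small $\alpha$, it follows that
$\Psi_\alpha(X)\ge(1-\alpha)\alpha^{-1}\E(X-k\ell)_+$. Letting $k\downarrow1$
proves \eqref{power}. The convergence is locally uniform in $q$, by convexity.

The barrier defined by $\Lambda(w,tq)/t$ is $V_\alpha/t$. By \eqref{pullback},
these functions also converge on $\overline{U'}$, and the limits again satisfy
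\eqref{pullback}. Lemma \ref{lem:cont} shows that $V_\alpha(U)/t$ and
$V_\alpha(U')/t$ converge to the positive barriers of the limits. The proof of
Lemma \ref{lem:compare} applies to $c_1|q|^a$ and gives the two strict
inequalities. In the limit,
\[
Z'(x)=\{q:c_1\lambda^{(a-2)/2}|q|^a\le q\cdot\nabla L(x)\}
=\lambda^{-(a-2)/(2a-2)}Z(x),
\]
which gives the ratio when $\lambda$ is constant. \qed

\section{Proof of Theorem \ref{thm:crit}}\label{app:crit}

To obtain uniformity, we argue along an arbitrary sequence $\beta\to\infty$ with
$\alpha=\alpha(\beta)\in J$.

\paragraph{Step 1: expansion of $\Lambda$.}
Near $x=0$,
\begin{equation}\label{taylor}
f_\alpha(x)=(1-\alpha)\Big[\frac{x^2}2+\frac{1-2\alpha}6x^3
+\frac{1-6\alpha(1-\alpha)}{24}x^4\Big]+O(x^5).
\end{equation}
The first four derivatives of $f_\alpha$ are bounded by $C\min(1/\alpha,1+e^x)$.
So $\E f_\alpha(p\cdot\zeta-\mu)$ is $C^4$ in $(p,\mu)$, with derivatives jointly
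continuous in $(p,\mu)$ and $\alpha\in J$. Its Taylor polynomial is the
expectation of the one in \eqref{taylor}. The implicit function theorem gives the
minimizer $\mu=(1-2\alpha)|p|^2/2+o(|p|^2)$. Substituting, we get
\begin{align}
\Psi_\alpha(p\cdot\zeta)&=(1-\alpha)\Big[\frac{|p|^2}2
+\frac{(1-6\alpha(1-\alpha))\kappa-3(1-2\alpha)^2}{24}|p|^4\Big]+o(|p|^4)
\notag\\
&=\frac{(1-\alpha)|p|^2}2\Big[1-\frac{D(\alpha)}{12}|p|^2+o(|p|^2)\Big].
\label{quartic}
\end{align}
Put $p=2q/((1-\alpha)\beta)$. For the rest of the proof we measure $Z$, $\sigma$
and all costs in the variable $q$. With
\[
\delta=\frac{D(\alpha)}{3(1-\alpha)^2\beta},
\]
we must show that the barrier of $U_i$ is $H_i+\delta S_i+o(1/\beta)$.

Write $g=\nabla L(w)$ and fix $R>\max_{\overline\cD}|g|$. By \eqref{quartic},
uniformly for $|q|\le R$, the condition $q\in Z(w)$ reads
\begin{equation}\label{Zq}
|q|^2\big(1-\delta|q|^2+o(1/\beta)\big)\le q\cdot g .
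\end{equation}
For large $\beta$ it fails on the sphere $|q|=R$. By convexity
$Z(w)\subset\cB(0,R)$, and so $\overline\cD\subset\cO$.

\paragraph{Step 2: bounds on $\sigma$.}
Let $|v|=1$. From \eqref{Zq} and $q\cdot g\le|q||g|$ we get
\begin{equation}\label{sup}
\sigma(w,v)\le|g|\big(1+\delta|g|^2+o(1/\beta)\big).
\end{equation}
Put $q_0=(g+|g|v)/2$ and $\sigma_0=q_0\cdot v=(|g|+g\cdot v)/2$. Then
$|q_0|^2=q_0\cdot g=|g|\sigma_0$. With a suitable error term, the vector
$(1+\delta|q_0|^2-o(1/\beta))q_0$ satisfies \eqref{Zq}. Hence
\begin{equation}\label{slow}
\sigma(w,v)\ge\sigma_0\big(1+\delta|g|\sigma_0-o(1/\beta)\big).
\end{equation}
Both bounds are uniform on $\overline\cD$.

\paragraph{Step 3: the wells and the upper bound.}
The sets $U_1,U_2$ are open and disjoint, and every other point of $\cD$ flows to
$w^*$. Points close to the stable manifold of $w^*$ follow $\Gamma_1$ or
$\Gamma_2$ according to their side. So each point of that manifold in $\cD$ is a
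limit of points of both $U_1$ and $U_2$. Also, $\partial\cD$ is part of a level
set and contains no critical point. Thus each $U_i$ is the interior of its
closure, and is a well.

A gradient line converges exponentially to a nondegenerate limit, so it has
finite length. Climbing $\Gamma_i$ and using \eqref{sup}, we see that the barrier
is at most $H_i+\delta S_i+o(1/\beta)$.

Since $\sigma_0\ge g\cdot v$, the bound \eqref{slow} shows that a path from
$\cw_i$ to $\partial\cD$ costs at least $H_i+c-O(1/\beta)$. For large $\beta$,
nearly optimal paths therefore end in $\partial U_i\cap\cD$. From there the
gradient flow leads to $w^*$ within $\overline{U_i}$, and $\Gamma_{3-i}$ leads on
to the other minimizer. By (F4) both pieces have cost zero. So the wells are
linked, and the barrier is the infimum of the costs of paths in $\overline{U_i}$
from $\cw_i$ to $w^*$.

\paragraph{Step 4: the lower bound.}
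Let $\phi_\beta$ be such a path, with cost within $\beta^{-2}$ of the infimum.
Let $v$ be its unit tangent, and define the defect
\[
e=\frac{|g|-g\cdot v}2=\frac{|g|}4\Big|v-\frac g{|g|}\Big|^2\ge0 ,
\]
with $e=0$ where $g=0$. Then $\sigma_0=g\cdot v+e$, so
$\int\sigma_0=H_i+\int e$. Comparing \eqref{slow} with the upper bound of Step 3
gives $\int e=O(1/\beta)$. Consequently $\int|g|=H_i+2\int e$ is bounded. Since
$g\cdot v\ge-e$, we also have $L\le L(w^*)+\int e$ all along $\phi_\beta$.

We claim that $\phi_\beta$ lies within distance $o(1)$ of
$\overline{\Gamma_i}$. Let points $x_\beta$ on these paths converge, along a
subsequence, to $x\in\overline{U_i}$. If $x$ is critical, it is $\cw_i$ or $w^*$.
Otherwise, consider the unit-speed gradient ascent line from $x$. Near each
compact arc of it, $|g|$ is bounded below and $g/|g|$ is Lipschitz. Since
$\int e\to0$, Gronwall's inequality shows that after $x_\beta$ the paths
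$\phi_\beta$ converge to this arc. The whole ascent line therefore stays in the
compact set $\overline{U_i}\cap\{L\le L(w^*)\}$. It converges to a critical
point, which must be $w^*$. Hence
$x\in(\Gamma_1\cup\Gamma_2)\cap\overline{U_i}=\Gamma_i$, and the claim follows.

On $\overline{\Gamma_i}$ we can write $|g|^2=F(L)$, where $F$ is continuous and
vanishes outside $(L(\cw_i),L(w^*))$. Then $\int F(h)\,dh=S_i$. By the claim,
$|g|^2=F(L)+o(1)$ uniformly along $\phi_\beta$. The identity
$|g|\sigma_0^2=|g|^2\,g\cdot v+|g|e^2$ now gives
\[
\int|g|\sigma_0^2\,ds=\int F(L)\,g\cdot v\,ds+o(1)=S_i+o(1).
\]
By \eqref{slow}, the cost of $\phi_\beta$ is at least
$H_i+\delta S_i+o(1/\beta)$. This proves \eqref{expansion}.

The last assertion of the theorem follows from Theorem \ref{thm:stat} and the
factorization $D(\alpha)=6(\kappa-2)(\alpha-\alpha_c)(1-\alpha_c-\alpha)$. \qed

\end{document}
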